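\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Diminishing Batch Normalization Blows Up\\ and Minimizes the Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diminishing batch normalization (DBN) normalizes by moving averages of past statistics and does not backpropagate through them. Training in this way has long been reported to blow up the weights. In this paper, we prove that it does, find the rate, and show that the blow-up acts as a regularizer. We analyze mini-batch DBN with the square loss on smooth homogeneous networks of any depth with a normalized output. The stepsizes are $\eta^{(m)}=m^{-k}$ and the averaging weights are $\alpha^{(m)}=m^{-h}$, with $0<2h<k<1$. The initial weights are large and point in a direction from which exact batch normalization fits the data. With high probability the training loss tends to zero, and there is a sharp transition. If $\sum_m\eta^{(m)}\alpha^{(m)}<\infty$, the parameters converge to an interpolant close to the one found by exact batch normalization. Otherwise the squared norm of the weights grows in proportion to this sum, and the rescaled weights approach the stationary points of minimum-norm interpolation, with an explicit correction for skewed labels. No weight decay is used. On diagonal linear networks, DBN solves basis pursuit exactly.
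\end{abstract}

\section{Introduction}

Batch normalization (BN) standardizes the values of a neuron by their mini-batch mean and deviation \citep{IS15}. The output for one example then depends on the rest of its mini-batch. The obvious remedy is to train with moving averages of the statistics and to treat them as constants in the backward pass. \citet{IS15} and \citet{Io17} warn against it. They report that the gradient step and the normalization work against each other, so that weights and biases grow without bound while the loss does not improve. Their explanation is informal.

\citet{MK17} study this remedy with diminishing averaging weights $\alpha^{(m)}$ and call it diminishing batch normalization (DBN). They show that the gradient tends to zero when gradients and statistics use the full training set, the averaging weights decay fast enough to be summable, and the parameters are assumed bounded. They leave the stochastic mini-batch algorithm open. They also report that the test error depends on $\alpha^{(m)}$. A stationarity theorem cannot address this dependence, because all interpolants of the data are stationary.

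In this paper, we determine which interpolant mini-batch DBN selects, and we find that this question and the blow-up have the same answer. Sampling noise in the moving mean makes the scale parameter settle slightly below its best value. The weights try to make up the shortfall, and the normalization cancels the attempt. The resulting force does not change the limiting fit to the training data. It does make the weights grow, and it turns them toward the interpolants that give the most output per unit of norm.

\textbf{Contributions.}\quad We prove the following for the stochastic algorithm, without assuming that its iterates are bounded.
\begin{itemize}
\item The weights diverge if and only if $\sum_m\eta^{(m)}\alpha^{(m)}=\infty$, within the range of schedules that we treat. For a network of degree $L$, batch size $B$ and symmetric labels,
\[
\|W^{(m)}\|^2\sim\frac LB\sum_{i\le m}\eta^{(i)}\alpha^{(i)}.
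\]
\item When the weights diverge, every limit point of the rescaled weights is stationary for a minimum-norm interpolation problem. When they do not, DBN stays near the interpolant found by exact BN.
\item On diagonal linear networks the limit is a global minimizer of the $\ell_1$ norm. On affine models with skewed labels the bias diverges, which is the behavior described by \citet{IS15}.
\end{itemize}
The network may have any depth, but it has one normalization layer, placed at the output. Like \citet{MK17}, we need Lipschitz gradients. This admits the squared ReLU and excludes the ReLU.

Section \ref{sec:lr} reviews earlier work, and Section \ref{sec:model} describes the model and the algorithm. Section \ref{sec:general} contains the main theorem, and Section \ref{sec:special} applies it to two models. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lr}

Several methods train with running statistics and repair the backward pass so as to imitate the gradient of BN \citep{Io17,LL18,Ch19,Ya20}. We study the algorithm without such a repair.

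For ordinary BN, the gradient is orthogonal to the weights, so the squared norm grows only at second order in the stepsize \citep{ALL19}. The growth found here is of first order. \citet{Lu19} show that noise in the batch statistics penalizes the scale parameter, and our mechanism begins with this effect. \citet{Ca23} determine the implicit bias of full-batch BN for linear classifiers. Weight normalization is known to favor solutions of nearly minimal norm in linear and diagonal models \citep{Wu20,CRW23}.

For homogeneous networks with exponential-type losses, gradient descent drives the weights to infinity and their direction to stationary points of a minimum-norm problem \citep{LL20}. With the square loss it stops at an interpolant that depends on the initialization \citep{Wo20}. Injected noise moves the iterates along the set of interpolants, guided by a regularizer built from derivatives of the loss \citep{LWA22,SSP24}.

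Explicit weight decay does lead to small norm. \citet{Ly24} prove this for homogeneous networks, and \citet{BPD25} prove it for gradient flow near a nondegenerate manifold of minimizers. For convex problems, selection by a slowly vanishing penalty goes back to \citet{AC96}. These works are the closest to the deterministic half of our proof. In our setting the algorithm has no penalty, and the set of interpolants may be singular. We are not aware of an earlier result that derives norm minimization, or a rate of blow-up, from running statistics.

\section{Model and Algorithm}\label{sec:model}

The training set is $(X_i,y_i)$, $i=1,\dots,N$. For $v,v'\in\mathbb R^N$ we write $\langle v,v'\rangle=\frac1N\sum_iv_iv_i'$. The labels are standardized, so $\langle y,\one\rangle=0$ and $\langle y,y\rangle=1$. A network $z(X:W)\in\mathbb R$ with weights $W$ is followed by a normalization layer:
\[
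o(X:\theta,\lambda)=\gamma\,\frac{z(X:W)-\mu}{\sigma+\epsilon_B}+\beta,\qquad
f_i(\theta,\lambda)=\tfrac12\big(o(X_i:\theta,\lambda)-y_i\big)^2 .
\]
Here $\theta=(W,\gamma,\beta)$ is updated by gradients, $\lambda=(\mu,\sigma)$ is updated by averaging, and $\epsilon_B\ge0$ is a constant.

Let $z(W)=(z(X_i:W))_{i\le N}$. Its mean is $\bar z=\langle z,\one\rangle$ and its deviation is $s=(\langle z,z\rangle-\bar z^2)^{1/2}$. Where $s>0$ we define
\[
\hat z=\frac{z-\bar z\one}{s},\qquad \rho=\langle\hat z,y\rangle,\qquad \ell=\frac{1-\rho^2}{2}.
\]
Thus $\ell(W)$ is the training loss under exact statistics, minimized over $\gamma$ and $\beta$. By \emph{exact BN} we mean the gradient flow of $\ell$.

\subsection{Algorithm}

A mini-batch $I$ consists of $B\ge2$ independent uniform indices. For $v\in\mathbb R^N$, let
\[
\mean_Iv=\frac1B\sum_{i\in I}v_i,\qquad \sd_Iv=\Big(\frac1B\sum_{i\in I}(v_i-\mean_Iv)^2\Big)^{1/2}.
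\]
We study the algorithm of \citet{MK17} with mini-batches in place of the training set.

\begin{quote}
\textbf{Algorithm 1 (mini-batch DBN).} For $m=m_0,m_0+1,\dots$, draw a fresh mini-batch $I_m$ and set
\begin{align*}
\theta^{(m+1)}&=\theta^{(m)}-\frac{\eta^{(m)}}B\sum_{i\in I_m}\nabla_\theta f_i(\theta^{(m)},\lambda^{(m)}),\\
\lambda^{(m+1)}&=(1-\alpha^{(m+1)})\lambda^{(m)}+\alpha^{(m+1)}\big(\mean_{I_m}z(W^{(m+1)}),\ \sd_{I_m}z(W^{(m+1)})\big).
\end{align*}
\end{quote}
We start from $W^{(m_0)}=R_0u_0$ with $\|u_0\|=1$, from any fixed $\gamma$ and $\beta$, and from $\lambda^{(m_0)}=(\bar z(W^{(m_0)}),s(W^{(m_0)}))$.

\subsection{The Minimum-Norm Problem}

The mean and the deviation of a mini-batch are correlated when the labels are skewed. We record this by
\[
\kappa=\frac{B\Cov(\mean_Iy,\sd_Iy)}{\E\sd_Iy},\qquad \Theta(W)=s(W)-\kappa\bar z(W).
\]
The problem that DBN turns out to address is
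\begin{equation}\label{eq:P}
\min_{W,b}\ \tfrac12\|W\|^2\quad\text{subject to}\quad G(W,b):=z(W)-y-b(\one+\kappa y)=0 .
\end{equation}

We call the setting \emph{unskewed} if $\kappa\bar z\equiv0$. This holds for every network if the labels are symmetric about zero, as in balanced binary classification. It holds for all labels if the network is linear in $X$ and the inputs are centered. In the unskewed setting $\Theta=s$, and \eqref{eq:P} is minimum-norm interpolation with a free intercept.

A feasible point of \eqref{eq:P} is \emph{stationary} if it is a limit of points $(W_n,b_n)$ that admit multipliers $\pi_n\in\mathbb R^N$ with
\begin{equation}\label{eq:stat}
W_n-\langle\pi_n,\nabla z(W_n)\rangle\to0,\qquad
\langle\pi_n,\one+\kappa y\rangle\to0,\qquad
\|\pi_n\|\,\|G(W_n,b_n)\|\to0 .
\end{equation}
Here $\langle\pi,\nabla z\rangle=\frac1N\sum_i\pi_i\nabla z_i$. This is a sequential Karush--Kuhn--Tucker (KKT) condition in the style of \citet{AMS10}. If the Jacobian of $G$ has constant rank near the point, its row space varies continuously, and \eqref{eq:stat} is equivalent to the ordinary KKT condition.

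\section{General Case}\label{sec:general}

\subsection{Assumptions}

\begin{assumption}[homogeneous network]\label{a:net}
There is $L\ge1$ such that $z(X:tW)=t^Lz(X:W)$ for all $t>0$. For every $X$, the function $z(X:\cdot)$ is semialgebraic and has a locally Lipschitz gradient on $\{W\ne0\}$.
\end{assumption}
Examples are affine models, matrix factorizations, and bias-free networks of any depth whose activation is a power or $\max(0,x)^2$.

\begin{assumption}[exact BN fits the data]\label{a:flow}
The solution of $\dot u=-\nabla\ell(u)$ with $u(0)=u_0$ stays in $\{s>0\}$. It converges to a point $u_\infty$ with $s(u_\infty)>0$ and $\hat z(u_\infty)=y$.
\end{assumption}
This flow stays on the unit sphere, since $\ell$ is scale invariant. The case $\hat z(u_\infty)=-y$ reduces to this one by changing the signs of $y$, $\gamma$ and $\beta$.

\begin{assumption}[constant networks are not preferred]\label{a:skew}
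We have $\Theta(u_\infty)>0$, and $\Theta(u_\infty)>\Theta(u)$ for every unit vector $u$ with $s(u)=0$.
\end{assumption}
This is automatic in the unskewed setting.

\begin{assumption}[diminishing schedules]\label{a:step}
We have $\eta^{(m)}=m^{-k}$ and $\alpha^{(m)}=m^{-h}$ with $0<2h<k<1$.
\end{assumption}

\subsection{Convergence Analysis}

We group the iterations into blocks $[m_j,m_{j+1})$, where $m_{j+1}=m_j+\lceil m_j^{h+k/2}\rceil$. We write $W^{(m_j)}=R_ju_j$ with $\|u_j\|=1$, and
\[
\tau_j=\sum_{m_j\le m<m_{j+1}}\eta^{(m)},\qquad c_j=\frac{\alpha^{(m_j)}}{2B},\qquad Q_j=\exp\Big(-\frac1{10}\sum_{i<j}\tau_i\Big).
\]
The first result identifies the force exerted by the noise in the statistics.

\begin{lemma}\label{lem:avg}
Under Assumptions \ref{a:net}--\ref{a:step} there are constants $\iota,s_0,C>0$ with the following property. If $R_0$ is large enough and $m_0\ge R_0^2$, then with probability at least $1-1/m_0$ we have, for all $j$, $s(u_j)\ge s_0$ and
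\begin{gather}
W^{(m_{j+1})}=W^{(m_j)}-\frac{\tau_j}{R_j}\Big[\nabla\ell(u_j)-\frac{c_j}{s(u_j)}\nabla\Theta(u_j)+E_j\Big],\label{eq:rec}\\
\|E_j\|\le C\Big(Q_j+c_j\sqrt{\ell(u_j)}+R_j^{-2\iota}\big(\|\nabla\ell(u_j)\|+c_j\big)\Big).\label{eq:err}
\end{gather}
\end{lemma}

The first term in the bracket is the gradient of exact BN. To see where the second comes from, ignore the noise in $\sigma$. The error of the moving mean has variance about $c_js^2$, so the best $\gamma$ shrinks the output by the factor $1/(1+c_j)$. This leaves a residual of about $-c_jy$, to which the weights respond by moving along $c_j\nabla s/s$. The radial part of this force increases $\|W\|$. The next lemma describes the effect of its tangential part.

\begin{lemma}\label{lem:lim}
Suppose also that $h+k\le1$. On the event of Lemma \ref{lem:avg}, $R_j\to\infty$ and $\Theta(u_j)$ converges to a positive limit. Every limit point of $\{u_j\}$ is the limit of a subsequence along which
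\begin{equation}\label{eq:lim}
\frac{\ell(u_j)}{c_j}\to0\qquad\text{and}\qquad
\frac{s(u_j)}{c_j}\nabla\ell(u_j)-\nabla\Theta(u_j)+L\Theta(u_j)u_j\to0 .
\end{equation}
\end{lemma}

These lemmas lead to the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:net}--\ref{a:step} hold and let $\epsilon>0$. If $R_0$ is large enough and $m_0\ge R_0^2$, then the following holds with probability at least $1-1/m_0$. The training loss tends to zero, and for every input $X$,
\begin{equation}\label{eq:out}
o(X:\theta^{(m)},\lambda^{(m)})-\frac{z(X:W^{(m)})-\bar z(W^{(m)})}{s(W^{(m)})}\to0 .
\end{equation}
\begin{enumerate}
\item[(a)] If $\sum_m\eta^{(m)}\alpha^{(m)}=\infty$, that is, $h+k\le1$, then
\begin{equation}\label{eq:growth}
\|W^{(m)}\|^2=(1+o(1))\,\frac LB\sum_{i=m_0}^m\eta^{(i)}\alpha^{(i)}\,\frac{\Theta(W^{(i)})}{s(W^{(i)})}\ \to\ \infty .
\end{equation}
The ratio $\Theta/s$ eventually lies between two positive constants, and it equals $1$ in the unskewed setting. The norm of $\widehat W^{(m)}=W^{(m)}/\Theta(W^{(m)})^{1/L}$ converges. For every limit point $W^*$ of $\{\widehat W^{(m)}\}$, the pair $(W^*,\bar z(W^*))$ is a stationary point of \eqref{eq:P}.
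\item[(b)] If $\sum_m\eta^{(m)}\alpha^{(m)}<\infty$, then $(\theta^{(m)},\lambda^{(m)})$ converges, and the limit of $W^{(m)}/\|W^{(m)}\|$ is within $\epsilon$ of $u_\infty$.
\end{enumerate}
\end{theorem}

Part (a) is exact for each fixed admissible $R_0$ and $m_0$; no limit of hyperparameters is taken. The scale $R_0$ does not affect $\hat z$ at the start. Its role is to make the direction of $W$ move slowly compared with $\gamma$ and $\beta$.

The proof applies unchanged if the gradient step uses the whole training set and only the statistics use mini-batches. Hence the effect comes from the statistics and not from gradient noise.

\section{Special Cases}\label{sec:special}

In this section the inputs are centered, $\X$ is the matrix with rows $X_i^T$, and $\X v=y$ is solvable. We first consider the diagonal linear network
\[
z(X:W)=X^T(w_+^2-w_-^2),\qquad W=(w_+,w_-),
\]
where squares are taken entrywise. By \eqref{eq:out}, its predictions are asymptotically those of the coefficient vector $v^{(m)}=(w_+^2-w_-^2)/s(W)$ at $W=W^{(m)}$.

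\begin{corollary}\label{cor:diag}
For the diagonal linear network, Assumptions \ref{a:net}--\ref{a:skew} hold for every $u_0$ that has no zero entry and satisfies $\rho(u_0)>0$. In case (a) of Theorem \ref{thm:main}, $\{v^{(m)}\}$ is bounded and all its limit points solve
\[
\min\ \|v\|_1\quad\text{subject to}\quad\X v=y .
\]
\end{corollary}

So DBN recovers a sparse vector exactly whenever basis pursuit does. In contrast, any solution of $\X v=y$, however dense, can be written as $w_+^2-w_-^2$ with no zero entry. Started in that direction, exact BN does not move, and DBN with $h+k>1$ ends within $\epsilon$ of it. DBN with $h+k\le1$ leaves it and reaches the minimum $\ell_1$ norm.

The second case is an affine map followed by normalization, as in the example of \citet{IS15}.

\begin{corollary}\label{cor:bias}
Let $z(X:W)=X^Tw+w_0$, and let $w^*$ be the solution of $\X w=y$ of least Euclidean norm. In case (a) of Theorem \ref{thm:main},
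\[
\frac{w^{(m)}}{s(W^{(m)})}\to w^*\qquad\text{and}\qquad\frac{w_0^{(m)}}{\|w^{(m)}\|}\to-\kappa\|w^*\| .
\]
In particular, the bias diverges when $\kappa\ne0$, although the normalization cancels it.
\end{corollary}

Here Assumption \ref{a:skew} reads $\Theta(u_\infty)>|\kappa|$. It can be met, since the maximum of $\Theta$ over interpolating unit vectors is $(\kappa^2+\|w^*\|^{-2})^{1/2}$.

\textbf{Future Directions.}\quad With several normalized units or layers, the force in \eqref{eq:rec} need not be a multiple of a gradient, and our Lyapunov function is not available. Constant averaging weights require control of the lower tail of $\sigma$. The ReLU requires an averaging argument that remains valid at its kinks. We leave these three cases open.

\appendix
\section*{Appendix A: Proofs}

\subsection*{Preliminary Results}

By Assumption \ref{a:skew} we can fix $\Theta_1\in(0,\Theta(u_\infty))$ such that $s>0$ on the compact set $\{\|u\|=1,\ \Theta\ge\Theta_1\}$. Choose $s_0>0$ such that $s>2s_0$ on this set and along the flow of Assumption \ref{a:flow}. Let
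\[
\K=\{u:\ \|u\|=1,\ s(u)\ge s_0,\ \rho(u)\ge0\}.
\]
Along the flow $\rho^2$ is nondecreasing, and points with $\rho=0$ are equilibria. Hence $\rho\ge\rho(u_0)>0$ along the flow, and the closure of its trajectory lies in the interior of $\K$ relative to the sphere.

We use two standard inequalities.
\begin{itemize}
\item \emph{\L ojasiewicz inequality} \citep[Theorem 3.1]{BDL07}. Near any zero, a $C^1$ semialgebraic function $f$ satisfies $|f|^\vartheta\le C\|\nabla f\|$ for some $\vartheta<1$ and some $C$. By compactness, and after increasing the exponent, there are $\vartheta\in[\frac12,1)$ and $\ell_1\in(0,\frac14)$ with
\begin{equation}\label{eq:loj}
\ell^\vartheta\le\|\nabla\ell\|\qquad\text{on }\K\cap\{\ell\le\ell_1\}.
\end{equation}
\item \emph{Bounded differences} \citep{McD89}. If $Y$ is a function of independent variables and changing the $i$th changes $Y$ by at most $b_i$, then $\Pr(|Y-\E Y|\ge x)\le2\exp(-2x^2/\sum_ib_i^2)$. We apply this to vectors coordinatewise.
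\end{itemize}

We set
\[
\iota=\min\Big\{\frac{k-2h}8,\ 1-k,\ h(1-\vartheta)\Big\},\qquad\delta_j=R_j^{-2\iota},\qquad M_j=\|\nabla\ell(u_j)\|+c_j .
\]
Constants $C$, including those in $O(\cdot)$ and $\lesssim$, depend only on the network, the data, $B$, $\epsilon_B$, $h$, $k$, $u_0$ and the initial $\gamma,\beta$. They do not change when $\ell_1$ is decreased. We always take $R_0$ large and $m_0\ge R_0^2$, and we often drop the index $j$.

\begin{proposition}\label{p:basic}
On $\K$ we have $\nabla s=\langle\hat z,\nabla z\rangle$, $s\nabla\rho=\langle y-\rho\hat z,\nabla z\rangle$ and $\nabla\ell=-\rho\nabla\rho$. The quantities $\|\hat z-y\|$, $\|y-\rho\hat z\|$ and $\|\nabla\rho\|$ are $O(\sqrt\ell)$. Moreover, $1/(2\sqrt N)\le\E\sd_I\hat z\le1$.
\end{proposition}
\begin{proof}
The identities follow by differentiation. The bounds follow from $\langle y-\rho\hat z,y-\rho\hat z\rangle=2\ell$ and $\langle\hat z-y,\hat z-y\rangle=2(1-\rho)\le4\ell$. For the last claim, use $\E(\sd_I\hat z)^2=1-1/B$ and $\sd_I\hat z\le\max_i|\hat z_i|\le\sqrt N$.
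\end{proof}

At the start of a block, with $W=Ru$, define
\[
\chi=\E\sd_I\hat z(u)+\frac{\epsilon_B}{R^Ls(u)},\qquad
\kappa'=\frac{B\Cov(\mean_I\hat z,\sd_I\hat z)}{\chi},\qquad
\omega=\frac{B\Var(\sd_I\hat z)}{\chi^2}.
\]
For $u$ near $\K$ and $R\ge R_0/2$, these are bounded Lipschitz functions of $(u,\log R)$, and $1/(2\sqrt N)\le\chi\le2$. On $\K$, Proposition \ref{p:basic} gives
\begin{equation}\label{eq:kappa}
\kappa'=\kappa+O(\sqrt\ell+\delta).
\end{equation}
During the block we describe the statistics by $\zeta=(e,d)$, where
\[
\mu=\bar z(W)+s(W)e,\qquad\sigma+\epsilon_B=s(W)\chi(1+d),
\]
and $W$ is held at its value at the start of the block. With $a=\gamma/\chi$, we measure how far $\gamma$ and $\beta$ are from equilibrium at the start of the block by
\begin{equation}\label{eq:p}
p=\big(a(1+c+3c\omega)+c\kappa'\beta-\rho(1+c\omega),\ \ \beta+c\kappa'a\big),\qquad q=\|p\| .
\end{equation}

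Let $\bar q$ be a bound on $q_0$ that does not depend on $R_0$ or $m_0$. We call block $j$ \emph{regular} if, at its start,
\[
u_j\in\K,\qquad \tfrac12R_0\le R_j\le\sqrt{m_j},\qquad q_j\le\bar q+1,\qquad |e|\le1,\qquad-\tfrac12\le d\le2\sqrt N .
\]
Block $0$ is regular by Proposition \ref{p:basic}. At the start of a regular block, $\gamma$, $\beta$ and $M$ are bounded. Also $m_j^{-\iota}\le\delta_j$, so $\tau$, $R^{-1}$, $\sqrt c$ and $c^{1-\vartheta}$ are all $O(\delta)$.

\subsection*{Proof of Lemma \ref{lem:avg}}

In this subsection $o(1)$ refers to $R_0\to\infty$, uniformly in $m_0\ge R_0^2$ and in $j$. The only probabilistic step is the following.

\begin{proposition}\label{p:block}
Condition on the past at the start of a regular block $j$. With probability at least $1-m_j^{-3}$, equation \eqref{eq:rec} holds with $\|E_j\|\lesssim q_j+c_j\sqrt{\ell(u_j)}+\delta_jM_j$, and
\begin{equation}\label{eq:q}
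q_{j+1}\le(1-\tau_j/5)q_j+C\tau_j\delta_jM_j .
\end{equation}
On the same event, $(W/R_j,\gamma,\beta)$ moves by $O(\tau_j)$ during the block and $d\ge-3/4$ throughout. Also, $\|\zeta\|$ exceeds its initial value by at most $O(m_j^{-h/4}+\tau_j)$, and the next block starts with $\|\zeta\|\lesssim m_j^{-h/4}+\tau_j$.
\end{proposition}

\begin{proof}
Write $m=m_j$, $n=m_{j+1}-m_j$, $\eta=\eta^{(m)}$ and $\alpha=\alpha^{(m)}$. Within the block both schedules vary by a factor $1+O(n/m)$, so $\tau\asymp n\eta$. The choices of $n$ and $\iota$ give
\begin{equation}\label{eq:scales}
\frac{\log m}{\sqrt n}\lesssim c\delta,\qquad\frac1{n\alpha}\lesssim c\delta,\qquad\frac nm\lesssim\tau\delta .
\end{equation}
We number the iterations of the block by $i=0,\dots,n$. The step from $i$ to $i+1$ uses the batch $I_i$, the stepsize $\eta_i$ and the averaging weight $\alpha_i$.

\emph{Step 1: rescaling.} Let $\phi=(w,\gamma,\beta)$, where $w$ is the current weight vector divided by $R$. By homogeneity the output is
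\begin{equation}\label{eq:resc}
\frac{\gamma}{\chi(1+d)}\Big(\frac{z(X:w)-\bar z(u)}{s(u)}-e\Big)+\beta .
\end{equation}
Let $H(\phi,\zeta,I)$ be the gradient of the mini-batch loss with respect to $\phi$, let $P=\diag(R^{-2}\mathrm{Id},1,1)$, and let
\[
\xi(w,I)=\Big(\frac{\mean_Iz(w)-\bar z(u)}{s(u)},\ \ \frac{\sd_Iz(w)+\epsilon_BR^{-L}}{s(u)\chi}-1\Big).
\]
Algorithm 1 becomes
\[
\phi_{i+1}=\phi_i-\eta_iPH(\phi_i,\zeta_i,I_i),\qquad\zeta_{i+1}=(1-\alpha_i)\zeta_i+\alpha_i\xi(w_{i+1},I_i).
\]
For now, replace $1/(1+d)$ by a smooth bounded function that agrees with it on $d\ge-3/4$. Then $\zeta_i$ stays bounded and $\|\phi_i-\phi_0\|\lesssim\tau$. On the region visited, $H$ and $\xi$ are bounded and Lipschitz, and $H$ has bounded derivatives in $\zeta$ up to order three. Step 3 shows that the replacement has no effect.

\emph{Step 2: frozen parameters.} Define $\tilde\zeta_0=\zeta_0$ and $\tilde\zeta_{i+1}=(1-\alpha_i)\tilde\zeta_i+\alpha_i\xi(u,I_i)$. The vectors $\xi(u,I_i)$ are independent and bounded. They have mean zero and covariance $\Omega/B$, where
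\[
\Omega=\begin{pmatrix}1&\kappa'\\\kappa'&\omega\end{pmatrix}.
\]
Thus $\tilde\zeta_i=\zeta_0\prod_{i'<i}(1-\alpha_{i'})+Y_i$, where $Y_i$ is a weighted sum of these vectors whose squared weights add up to at most $\alpha$. Bounded differences give
\[
\E\|Y_i\|^3\lesssim\alpha^{3/2},\qquad\Pr(\|Y_i\|>\alpha^{1/4})\le4\exp(-\alpha^{-1/2}/C).
\]
The covariance of $Y_i$ obeys $\Sigma_{i+1}=(1-\alpha_i)^2\Sigma_i+\alpha_i^2\Omega/B$. Since $c=\alpha/(2B)$,
\[
\Sigma_{i+1}-c\Omega=(1-\alpha_i)^2(\Sigma_i-c\Omega)+O\big(\alpha^2(\alpha+n/m)\big),
\]
and therefore $\Sigma_i=c\Omega+O((1-\alpha/2)^i+c\delta)$.

Let $\bar H$ be the second-order Taylor polynomial of $\zeta\mapsto\E_IH(\phi_0,\zeta,I)$ at zero, with $\zeta$ replaced by $0$ and $\zeta\zeta^T$ replaced by $c\Omega$. The batch $I_i$ is independent of $\tilde\zeta_i$, so
\[
\E H(\phi_0,\tilde\zeta_i,I_i)=\bar H+O\big((1-\alpha/2)^i+c\delta\big).
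\]
Consider a partial sum of the terms $\eta_iH(\phi_0,\tilde\zeta_i,I_i)$. Changing one batch changes its own term by $O(\eta)$. It changes the later terms by $O(\eta\sum_i\alpha(1-\alpha/2)^i)=O(\eta)$ in total. So the partial sum is within $\eta\sqrt n\log m$ of its mean, except with probability $C\exp(-\log^2m/C)$. By a union bound and \eqref{eq:scales}, with probability at least $1-m^{-3}$ we have, for all $i\le n$,
\begin{equation}\label{eq:good}
\|Y_i\|\le\alpha^{1/4},\qquad\Big\|\sum_{i'<i}\eta_{i'}\big(H(\phi_0,\tilde\zeta_{i'},I_{i'})-\bar H\big)\Big\|\lesssim\tau c\delta .
\end{equation}

\emph{Step 3: comparison.} Let $\Delta=\max_{i\le n}\|\phi_i-\phi_0\|$, so that $\Delta\lesssim\tau$. Since $\xi$ is Lipschitz, $\|\zeta_i-\tilde\zeta_i\|\lesssim\Delta$. On the event \eqref{eq:good} this gives $d_i\ge-3/4$, so the replacement in Step 1 is never active. It also gives the claims on $\|\zeta\|$, because $(1-\alpha/2)^n\le\exp(-m^{k/2}/2)$ and passing to the coordinates of the next block changes $\zeta$ by $O(\tau)$. Moreover,
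\[
\phi_i-\phi_0=-P\Big[\bar H\sum_{i'<i}\eta_{i'}+O(\tau\Delta+\tau c\delta)\Big].
\]
Hence $\Delta\lesssim\tau(\|\bar H\|+c)$, and
\begin{equation}\label{eq:move}
\phi_n-\phi_0=-\tau P\big[\bar H+O\big(\delta(\|\bar H\|+c)\big)\big].
\end{equation}

\emph{Step 4: the mean field.} Put $A=a/(1+d)$. At $\phi_0$ the residual vector is $A(\hat z-e\one)+\beta\one-y$. We use $\nabla z_i=\nabla\bar z+\hat z_i\nabla s+s\nabla\hat z_i$ and $\langle\one,\nabla\hat z\rangle=\langle\hat z,\nabla\hat z\rangle=0$ to obtain
\begin{gather*}
\E_IH_\beta=\beta-Ae,\qquad\E_IH_\gamma=\frac{A(1+e^2)-\beta e-\rho}{\chi(1+d)},\\
\E_IH_w=A\Big[-\nabla\rho+(A-\rho)\frac{\nabla s}s+(\beta-Ae)\frac{\nabla\bar z}s\Big].
\end{gather*}
The Taylor replacement of Step 2 acts as follows:
\begin{gather*}
\frac1{1+d}\mapsto1+c\omega,\qquad\frac1{(1+d)^2}\mapsto1+3c\omega,\\
\frac e{1+d}\mapsto-c\kappa',\qquad\frac e{(1+d)^2}\mapsto-2c\kappa',\qquad\frac{e^2}{(1+d)^2}\mapsto c .
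\end{gather*}
Therefore $(\chi\bar H_\gamma,\bar H_\beta)=p$ and
\[
\bar H_w=-a(1+c\omega)\nabla\rho+a\big[a(1+3c\omega)-\rho(1+c\omega)\big]\frac{\nabla s}s+a\big[\beta(1+c\omega)+2ac\kappa'\big]\frac{\nabla\bar z}s .
\]
By \eqref{eq:p}, $a=\rho+O(q+c)$ and $\beta=O(q+c)$. The first bracket equals $-ac+O(q+c^2)$, and the second equals $ac\kappa'+O(q+c^2)$. Using $a^2=1+O(\ell+q+c)$, $\|\nabla\rho\|\lesssim\sqrt\ell$ and \eqref{eq:kappa}, we get
\[
\bar H_w=\nabla\ell-\frac cs\nabla\Theta+O(q+c\sqrt\ell+c\delta).
\]
In particular $\|\bar H\|\lesssim M+q$. Now \eqref{eq:move} gives \eqref{eq:rec} with the stated error.

It remains to prove \eqref{eq:q}. Over the block, $u$ and $\log R$ change by $O(\tau R^{-2}(M+q))$, and $c$ changes by $O(cn/m)=O(\tau\delta c)$. The vector $p$ is affine in $(a,\beta)$ with matrix $\mathrm{Id}+O(c)$. So \eqref{eq:move} yields
\[
p_{j+1}=\big(\mathrm{Id}-\tau\diag(\chi^{-2},1)\big)p_j+O\big(\tau\delta(M+q)\big).
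\]
Since $1/4\le\chi^{-2}\le4N$, and $\tau$ and $\delta$ are small, \eqref{eq:q} follows.
\end{proof}

The probability that some regular block violates Proposition \ref{p:block} is at most $\sum_{m\ge m_0}m^{-3}\le1/m_0$. We exclude this event. The rest of the argument is deterministic.

\begin{proposition}\label{p:fast}
If blocks $0,\dots,j$ are regular, then $q_i\lesssim Q_i+\delta_iM_i$ for $i\le j+1$, and \eqref{eq:err} holds for block $j$. If also $u_{j+1}\in\K$ and $R_{j+1}\ge R_0/2$, then block $j+1$ is regular.
\end{proposition}
\begin{proof}
Let $Z_i=\delta_iM_i$. The bounds above on the changes of $u$, $\log R$ and $c$ give $|Z_{i+1}-Z_i|\le C\tau_i\delta_i(Z_i+q_i)$. Take the same $C$ here and in \eqref{eq:q}. Since $\delta_i$ is small,
\[
q_{i+1}-20CZ_{i+1}\le(1-\tau_i/10)q_i-20CZ_i+2C\tau_iZ_i=(1-\tau_i/10)(q_i-20CZ_i).
\]
Hence $q_i\le q_0Q_i+20CZ_i$. This gives \eqref{eq:err} and $q_{j+1}\le\bar q+1$. By \eqref{eq:rec}, $R_{j+1}^2\le R_j^2+C\tau_j\le m_{j+1}$. The conditions on $e$ and $d$ follow from Proposition \ref{p:block}.
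\end{proof}

Let $t_j=\tau_j/(R_j^2s(u_j))$, and let $\grad$ denote the gradient on the unit sphere. Euler's identity gives $u\cdot\nabla\ell=0$ and $\grad\Theta=\nabla\Theta-L\Theta u$. As long as the blocks are regular, \eqref{eq:rec} and \eqref{eq:err} split into
\begin{align}
u_{j+1}-u_j&=-t\big[s\nabla\ell-c\grad\Theta+O(Q+c\sqrt\ell+\delta M)\big],\label{eq:u}\\
\log(R_{j+1}/R_j)&=t\big[Lc\,\Theta+O(Q+c\sqrt\ell+\delta M)\big].\label{eq:R}
\end{align}
The second-order terms are absorbed in the errors because $t\lesssim\delta$. Since $\sum_j\tau_jQ_j\lesssim1$, the sum of $t_jQ_j$ over regular blocks is $O(R_0^{-2})$. It remains to show that all blocks are regular.

\subsubsection*{The initial phase}

Fix $T\ge1$, and let $J$ be the first index with $\sum_{j<J}\tau_j/R_j^2\ge T$. Up to $J$, equation \eqref{eq:u} is an Euler scheme for $\dot u=-\nabla\ell(u)$. Its steps are $\tau_j/R_j^2=o(1)$, and its total perturbation is $O(R_0^{-2}+TR_0^{-2\iota})=o(1)$. By Gronwall's inequality, $u_j$ stays within $o(1)$ of the flow, and hence in $\K$. By \eqref{eq:R}, $R_j=(1+o(1))R_0$.

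Induction with Proposition \ref{p:fast} shows that blocks $0,\dots,J$ are regular. The index $J$ is finite because $\sum_j\tau_j=\infty$. Since $\sum_{j<J}\tau_j\ge R_0^2/4$, we have
\begin{equation}\label{eq:J}
u_J=u(T)+o(1),\qquad R_J=(1+o(1))R_0,\qquad Q_J=o(1).
\end{equation}

\subsubsection*{A Lyapunov function}

We now work in $\K_1=\K\cap\{\ell\le\ell_1,\ \Theta\ge\Theta_1\}$. Let $F=s\ell$. By \eqref{eq:loj},
\begin{equation}\label{eq:F}
\grad F=s\nabla\ell+O(\ell),\qquad\ell\le\ell^{1-\vartheta}\|\nabla\ell\| .
\end{equation}
For small $\ell_1$ it follows that $\|\grad F\|\asymp\|\nabla\ell\|\gtrsim F^\vartheta$. Let $\Gamma=1+\max_\K\|\grad\Theta\|$. Fix $K$ such that $K\|\grad F\|\ge4\Gamma F^\vartheta$ and $K\ge F^\vartheta$ on $\K_1$. For $x\ge0$ and $c>0$ define
\[
\psi_c(x)=\frac{Kx^{1-\vartheta}}{1-\vartheta}+\int_x^\infty\max\{Kv^{-\vartheta}-1/c,\ 0\}\,dv .
\]
Then $\psi_c'(x)=\min\{1/c,Kx^{-\vartheta}\}$. The function is nonnegative, concave in $x$, and nondecreasing in both $x$ and $c$. It tends to zero as $(x,c)\to0$.

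For $j\ge J$, put $\hat c_j=c_j+Q_j$, which is decreasing. At $u_j$ define
\[
\nu=\psi_{\hat c}'(F),\qquad V=\grad F-\hat c\grad\Theta,\qquad U=\nu\grad F-\grad\Theta,\qquad D=\nu\|V\|^2 .
\]
Here $-V$ is the main part of the velocity in \eqref{eq:u}, and $U$ is the gradient of $\psi_{\hat c}(F)-\Theta$. Note that $1\le\nu\le1/\hat c$.

\begin{proposition}\label{p:angle}
On $\K_1$ we have $U\cdot V\ge D/4$, $\|U\|\le2\nu\|V\|$ and $D\ge\min\{\|V\|,\|V\|^2/\hat c\}$. In particular, $\|V\|\le\hat c+D$.
\end{proposition}
\begin{proof}
If $\nu=1/\hat c$, then $U=\nu V$ and the claims are immediate. Otherwise $\nu=KF^{-\vartheta}<1/\hat c$. Put $g=\|\grad F\|$, so that $g\ge4\Gamma/\nu>4\Gamma\hat c$. Then both $V$ and $U/\nu$ are within $g/4$ of $\grad F$. Hence
\[
U\cdot V\ge\tfrac7{16}\nu g^2\ge\tfrac7{25}D,\qquad\|U\|\le\tfrac53\nu\|V\|,\qquad\nu\|V\|\ge3\Gamma\ge1 .\qedhere
\]
\end{proof}

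\begin{proposition}\label{p:descent}
Let $\ell_1$ be small enough, let $j\ge J$, let blocks $0,\dots,j$ be regular, and let $u_j\in\K_1$. Put $r=\delta+\ell^{1-\vartheta}$. Then
\begin{align}
\|u_{j+1}-u_j\|&\lesssim t(\hat c+D),\label{eq:len}\\
\log(R_{j+1}/R_j)&=t\big[Lc\,\Theta+O(Q+rc+rD)\big]\ \ge\ t\big[c/C-C(Q+rD)\big].\label{eq:rad}
\end{align}
Moreover, there is a constant $C_1$ such that $\Phi_j=\psi_{\hat c_j}(F(u_j))-\Theta(u_j)+C_1\delta_j^2$ satisfies
\begin{equation}\label{eq:desc}
\Phi_{j+1}\le\Phi_j-\tfrac1{10}t_jD_j+Ct_jQ_j .
\end{equation}
\end{proposition}
\begin{proof}
Write $u_{j+1}-u_j=-t(V+E')$. We have $M\lesssim\|V\|+\hat c$ and $\sqrt\ell\le\ell^{1-\vartheta}$. By \eqref{eq:u} and \eqref{eq:F}, both $E'$ and the error in \eqref{eq:R} are $O(Q+r(\|V\|+c))$.

If $\|V\|>\hat c$, this is $O(Q+r\|V\|)$. If $\|V\|\le\hat c$, then $\ell\le\|\nabla\ell\|\lesssim\hat c$, and so $\ell^{1-\vartheta}c\lesssim\hat c^{\,2-\vartheta}\lesssim\delta c+Q$. In both cases the two errors are
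\begin{equation}\label{eq:E}
O(Q+\delta c+r\|V\|).
\end{equation}
Together with $\|V\|\le\hat c+D$, $\Theta\ge\Theta_1$ and the smallness of $r$, this proves \eqref{eq:len} and \eqref{eq:rad}.

Since $\nu\le1/\hat c$, \eqref{eq:E} gives $\nu\|E'\|^2\lesssim Q+\delta^2c+r^2D$. Let $\Psi_j=\psi_{\hat c_j}(F(u_j))-\Theta(u_j)$. We use the monotonicity of $\psi$ in $c$, its concavity in $x$, and the Lipschitz gradients of $F$ and $\Theta$:
\begin{align*}
\Psi_{j+1}-\Psi_j&\le U\cdot(u_{j+1}-u_j)+C\nu\|u_{j+1}-u_j\|^2\\
&\le-\tfrac14tD+2t\nu\|V\|\|E'\|+Ct^2(D+\nu\|E'\|^2)\\
&\le-\tfrac18tD+Ct(Q+\delta^2c).
\end{align*}
The last line uses $2\nu\|V\|\|E'\|\le D/16+16\nu\|E'\|^2$ and the smallness of $t$ and $r$.

Finally, $\delta_j^2-\delta_{j+1}^2=\delta_j^2\big(1-(R_{j+1}/R_j)^{-4\iota}\big)$, and $1-\exp(x'-x)\ge x/2-2x'$ for small $x,x'\ge0$. So \eqref{eq:rad} implies
\[
t\delta^2c\lesssim\delta_j^2-\delta_{j+1}^2+Ct(Q+rD).
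\]
Substituting this in the previous bound proves \eqref{eq:desc}.
\end{proof}

\subsubsection*{All blocks are regular}

We choose $\ell_1$ small, then $T$ large, and then $R_0$ large. By \eqref{eq:J}, this makes both $\|u_J-u_\infty\|$ and $\psi_J:=\psi_{\hat c_J}(F(u_J))$ as small as we wish. In particular $u_J\in\K_1$.

Suppose that blocks $J,\dots,j$ are regular and start in $\K_1$. Summing \eqref{eq:desc} gives
\[
\Theta(u_{j+1})\ge\Theta(u_J)-\psi_J-o(1)\ge\Theta_1,\qquad\sum_{i=J}^jt_iD_i\le C,
\]
where the second bound holds because $\Theta$ is bounded on the sphere. The first bound implies $s(u_{j+1})>s_0$. The second, with \eqref{eq:rad}, implies
\[
\log R_{j+1}\ge\log R_J-C\ell_1^{1-\vartheta}-o(1)\ge\log(R_0/2).
\]

If $\ell(u_j)\le\ell_1/2$, then $\ell(u_{j+1})\le\ell_1$, because the step is $o(1)$. Otherwise $\|\nabla\ell(u_j)\|\ge(\ell_1/2)^\vartheta$, while the other terms in the bracket of \eqref{eq:u} are $o(1)$, and so $\ell$ decreases. The sign of $\rho$ cannot change, since $\rho(u_j)^2\ge1/2$ and the step is small.

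Thus $u_{j+1}\in\K_1$, and block $j+1$ is regular by Proposition \ref{p:fast}. By induction all blocks are regular, which proves Lemma \ref{lem:avg}. We also record a consequence of \eqref{eq:desc}. Since $\Phi_j$ is bounded below and $\sum_jt_jQ_j<\infty$,
\begin{equation}\label{eq:sum}
\{\Phi_j\}\text{ converges}\qquad\text{and}\qquad\sum_{j\ge J}t_jD_j<\infty .
\end{equation}
\hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:lim}}

From here on, limits and $o(\cdot)$ refer to $j\to\infty$. We have $\sum_j\tau_jc_j=\infty$. Also $Q_j=o(c_j)$, because $\sum_{i<j}\tau_i$ grows like $m_j^{1-k}$.

Suppose that $\sum_jt_jc_j<\infty$. Then $R_j$ is bounded by \eqref{eq:rad} and \eqref{eq:sum}, so $t_j/\tau_j$ is bounded below. This contradicts $\sum_j\tau_jc_j=\infty$. Hence $\sum_jt_jc_j=\infty$, and \eqref{eq:rad} gives $R_j\to\infty$.

Let $u^*$ be a limit point and let $0<x<1$. Take a large $j$ with $\|u_j-u^*\|\le x$ and $\sum_{i\ge j}t_iD_i\le x^3$. Let $j'$ be the first index with $\sum_{j\le i<j'}t_i\hat c_i\ge x$. By \eqref{eq:len}, $\|u_i-u^*\|\lesssim x$ for $j\le i<j'$. One of these indices satisfies $D_i\le x^2\hat c_i$, and Proposition \ref{p:angle} then gives $\|V_i\|\le x\hat c_i$.

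Letting $x\to0$, we obtain a subsequence that converges to $u^*$ and has $V=o(c)$. Along it $\|\nabla\ell\|=O(c)$, so \eqref{eq:loj} gives $\ell=O(c^{1/\vartheta})=o(c)$. With \eqref{eq:F}, this proves \eqref{eq:lim}.

In particular $\ell$ vanishes at every limit point, so $\ell(u_j)\to0$. Therefore $\Phi_j+\Theta(u_j)\to0$. By \eqref{eq:sum}, $\Theta(u_j)$ converges, and its limit is at least $\Theta_1$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:main}}

Within block $j$ the vector $(W/R_j,\gamma,\beta)$ moves by $O(\tau_j)$, which tends to zero. It therefore suffices to consider the weights at the starts of blocks.

\emph{Part (a): limit points.} We have $\widehat W^{(m_j)}=\Theta(u_j)^{-1/L}u_j$, whose norm converges by Lemma \ref{lem:lim}. Put $b=\bar z(\widehat W)$. Since $\Theta(\widehat W)=1$, we have $s(\widehat W)=1+\kappa b$, and so
\[
G(\widehat W,b)=s(\widehat W)(\hat z-y)=O(\sqrt\ell).
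\]
Hence all limit points are feasible. Along a subsequence that satisfies \eqref{eq:lim}, define
\[
\pi=\frac\rho c\,(y-\rho\hat z)+\hat z-\kappa\one .
\]
By Proposition \ref{p:basic}, the second part of \eqref{eq:lim} says that $L\Theta(u)u-\langle\pi,\nabla z(u)\rangle\to0$. By its first part,
\[
\langle\pi,\one+\kappa y\rangle=\frac{2\kappa\rho\ell}{c}+\kappa(\rho-1)\to0,\qquad
\|\pi\|\,\|G\|\lesssim\frac\ell c+\sqrt\ell\to0 .
\]
Since $\nabla z(\widehat W)=\Theta(u)^{1/L-1}\nabla z(u)$, the multipliers $\pi/(L\Theta(u)^{2/L})$ satisfy \eqref{eq:stat}.

\emph{Part (a): growth.} In \eqref{eq:rad} we now have $r\to0$ and $Q=o(c)$. Therefore
\[
R_{j+1}^2-R_j^2=(1+o(1))\,2L\tau_jc_j\frac{\Theta(u_j)}{s(u_j)}+O(R_j^2t_jD_j).
\]
Let $S_j=\sum_{i<j}2L\tau_ic_i\Theta(u_i)/s(u_i)$, which eventually increases and tends to infinity. By \eqref{eq:sum} and $R_j\to\infty$, summation gives
\[
R_j^2=(1+o(1))S_j+o\big(\max_{i\le j}R_i^2\big).
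\]
This yields first $\max_{i\le j}R_i^2=O(S_j)$ and then $R_j^2\sim S_j$. Since $2c_j=\alpha^{(m_j)}/B$, this is \eqref{eq:growth}.

\emph{Part (b).} Now $\sum_j\tau_jc_j\lesssim1$, so $\sum_{j\ge J}t_j\hat c_j\lesssim R_0^{-2}$. We repeat the descent computation with the term $c\grad\Theta$ moved into the error. That is, we take $V=\grad F$, $U=\nu V$ and $D=\nu\|V\|^2$. Proposition \ref{p:angle} still holds, and the error is $O(\hat c+r\|V\|)$. The computation in Proposition \ref{p:descent} gives
\[
\psi_{\hat c_{j+1}}(F(u_{j+1}))\le\psi_{\hat c_j}(F(u_j))-\tfrac18t_jD_j+Ct_j\hat c_j .
\]
Consequently
\[
\sum_{j\ge J}\Big(\|u_{j+1}-u_j\|+\Big|\log\frac{R_{j+1}}{R_j}\Big|+t_j\|V_j\|\Big)\lesssim\sum_{j\ge J}t_j(\hat c_j+D_j)\lesssim\psi_J+R_0^{-2}.
\]
So the weights converge. For $T$ and $R_0$ large, their limiting direction is within $\epsilon$ of $u_\infty$. Since $R_j$ is bounded, $\sum_jt_j=\infty$. Hence $\grad F$ vanishes at the limiting direction, and so does $\ell$.

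\emph{The output.} In both cases $\ell(u_j)\to0$, so $M_j\to0$. Proposition \ref{p:fast} gives $q_j\to0$, and \eqref{eq:p} then gives $\gamma/\chi\to1$ and $\beta\to0$. Proposition \ref{p:block} gives $\zeta\to0$. Substituting in \eqref{eq:resc} proves \eqref{eq:out}. Since $\hat z\to y$, the training loss tends to zero. In case (b), the convergence of $\gamma$, $\mu$ and $\sigma$ now follows from that of $W$.\hfill$\Box$

\subsection*{Consequences of Theorem \ref{thm:main}}

\begin{proof}[Proof of Corollary \ref{cor:diag}]
Assumption \ref{a:net} holds with $L=2$, and Assumption \ref{a:skew} follows from Assumption \ref{a:flow} because $\bar z\equiv0$. We verify Assumption \ref{a:flow}.

The flow preserves $\|u\|$ and the entrywise product $w_+\odot w_-$. Hence the matrix
\[
\mathbf K=\tfrac4N\,\X\diag(w_+^2+w_-^2)\X^T
\]
stays bounded and uniformly positive definite on the range of $\X$, which contains $y$ and $\hat z$. Use the time variable whose differential is $(\rho/s^2)\,dt$. By Proposition \ref{p:basic}, $\dot z=s\mathbf K(y-\rho\hat z)$ in this time, and
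\[
\dot\rho=\langle y-\rho\hat z,\mathbf K(y-\rho\hat z)\rangle\gtrsim1-\rho^2,\qquad|\dot s/s|+\|\dot u\|\lesssim\sqrt{1-\rho^2}.
\]
So $\rho\to1$ exponentially, $s$ stays bounded below, and $u$ converges. The two time variables are then comparable, and Assumption \ref{a:flow} follows.

We finish with a dual certificate, as in the small-initialization argument of \citet{Gu17}. Algorithm 1 multiplies $w_\pm$ entrywise by $1\pm g_m$, where $g_m$ lies in the row space of $\X$. By Proposition \ref{p:block}, the residuals and $\gamma$ are bounded and $\sigma+\epsilon_B\gtrsim\|W\|^2$. Thus $\|g_m\|\lesssim\eta^{(m)}/\|W^{(m)}\|^2$, which is small.

The series $\sum_m\|g_m\|^2$ converges. This is clear if $k>1/2$. If $k\le1/2$, then $h<1/4$, and \eqref{eq:growth} gives $\|g_m\|=O(m^{h-1})$. With $\Lambda_m=2\sum_{i<m}g_i$, we obtain
\[
\log(w_\pm^{(m)})^2=\pm\Lambda_m+O(1),\qquad\|\Lambda_m\|_\infty=\log\|W^{(m)}\|^2+O(1)\to\infty,
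\]
where the $O(1)$ terms may depend on $R_0$ but not on $m$.

The vectors $v^{(m)}$ are bounded because $s(W^{(m)})\gtrsim\|W^{(m)}\|^2$. Take a subsequence along which $v^{(m)}\to v^*$ and $\Lambda_m/\|\Lambda_m\|_\infty\to\Lambda$. Then $\X v^*=y$, and $\Lambda$ lies in the row space of $\X$ with $\|\Lambda\|_\infty=1$. If $v_i^*>0$, then $(w_{+,i}^{(m)})^2$ is eventually at least a fixed multiple of $\|W^{(m)}\|^2$, which forces $\Lambda_i=1$. Likewise $v_i^*<0$ forces $\Lambda_i=-1$. So every $v$ with $\X v=y$ satisfies $\|v\|_1\ge\Lambda^Tv=\Lambda^Tv^*=\|v^*\|_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
The constraints of \eqref{eq:P} are linear and read $w_0=b$ and $\X w=(1+\kappa b)y$. So the only stationary point is the unique minimizer. It has $w=(1+\kappa b)w^*$, where $b$ minimizes $(1+\kappa b)^2\|w^*\|^2+b^2$. This gives
\[
1+\kappa b=\frac1{1+\kappa^2\|w^*\|^2}>0,\qquad b=-\kappa\|w^*\|^2(1+\kappa b).
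\]
By Theorem \ref{thm:main}, $\widehat W^{(m)}$ converges to this point, at which $s=1+\kappa b$. Both limits follow.
\end{proof}

\subsection*{Discussion of the Conditions on the Schedules}

The condition $2h<k$ allows a block length between $\alpha^{-2}$ and $\eta^{-1}$. A block must be longer than $\alpha^{-2}$ for a force of size $\alpha$ to dominate the sampling error. It must be shorter than $\eta^{-1}$ for the parameters to stay nearly fixed. We make no claim for $h\ge k/2$.

For every $k\in(2/3,1)$, the threshold $h=1-k$ lies inside the range covered. For example, take $\eta^{(m)}=m^{-3/4}$, which is square summable. Then DBN blows up and approaches stationary points of \eqref{eq:P} when $0<h\le1/4$, and it converges to a point near the interpolant of exact BN when $1/4<h<3/8$.

\end{document}
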